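# SHARP SOBOLEV THRESHOLDS FOR NECESSARY OPTIMALITY CONDITIONS IN VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider unconstrained vector optimization problems on $\mathbb R^n$, $n\ge2$, whose objectives are locally Lipschitz and have weak second derivatives in $L^q_{\rm loc}$, $1\le q<\infty$. For $n\ge4$ and $q\le n-2$ we construct such a problem in which every point satisfies the second order necessary conditions of Lee and Kim, although no point is locally weakly efficient. Every point is even stationary to infinite order for some positive weight vector. The range is exact: for all other $n$ and $q$, the first order Kuhn–Tucker condition at almost every point forces the locally properly efficient solutions to be dense. A second threshold, at $q=n-1$, decides whether these solutions must have positive measure. Both thresholds are determined, with their endpoints, for weak derivatives of every order $k\ge2$.

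2020 Mathematics Subject Classification: Primary 90C29; Secondary 90C46, 46E35.

Key words and phrases: vector optimization problem, properly efficient solutions, second order necessary optimality conditions, Sobolev functions, Hausdorff content.

## 1. Introduction and preliminaries

A necessary optimality condition serves to discard points that are not solutions. In vector optimization the strongest such conditions concern the properly efficient solutions of Geoffrion [1], at which the trade-offs between objectives are bounded.

Lee and Kim [2] proved a second order necessary condition for these solutions when the objectives are twice differentiable, and extended it to nondifferentiable objectives. Further second order conditions were obtained for $C^{1,1}$ data by Huy, Kim and Tuyen [3], and for locally Lipschitz data by Xiao, Tuyen, Yao and Wen [4]. One may ask of any such condition that it discard at least one point of a problem with no local solutions. For a single Lipschitz objective, Clarke's condition can hold at every point (see Borwein and Wang [5]). That defect disappears when finer derivatives are used, since a Lipschitz function whose gradient vanishes almost everywhere is constant.

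We show that with several objectives there is a defect which derivatives of no order can remove, and we find exactly how much weak differentiability prevents it. Throughout, $n,p,k\ge2$ are integers and $1\le q<\infty$. We consider

$$\text{(VP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in\mathbb R^n,$$

where $f$ is locally Lipschitz and belongs to $W^{k,q}_{\rm loc}$. For $d=1,2$, the relevant hypothesis is

$$(\mathrm H_d)\qquad (k-1)q>n-d\quad\text{or}\quad k>n-d.$$

Suppose that the first order condition holds almost everywhere. In Section 2 we prove that the locally properly efficient solutions are dense under $(\mathrm H_2)$, and have positive measure in every ball under $(\mathrm H_1)$. Neither hypothesis forces $f$ to be $C^1$, so the rank theorem is not available. In Section 3 we construct problems in which every point is stationary to infinite order. Their locally weakly efficient solutions form a null set when $(\mathrm H_1)$ fails, and the empty set when $(\mathrm H_2)$ fails.

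The closest earlier constructions known to us are Whitney's function [6] and Kaufman's rank one map of a cube onto a square [7]. We borrow their use of nested regions of constancy. Such a tree structure is unavoidable for Lipschitz maps of rank one, by Esmayli and Hajłasz [8]. Hausdorff content is used in Section 2 as in the Sobolev Morse–Sard theory of Bourgain, Korobkov and Kristensen [9]. Lemma 3.1 adapts the classical reason why a set of finite critical Hausdorff measure has zero capacity (see [10]).

DEFINITION 1.1. (1) A point $x$ is *locally weakly efficient* for (VP) if no $y$ in some neighborhood of $x$ satisfies $f_i(y)<f_i(x)$ for all $i$.

(2) It is *locally properly efficient* if there is $M>0$ with the following property. Whenever $y$ is near $x$ and $f_i(y)<f_i(x)$, some $j$ satisfies $f_i(x)-f_i(y)\le M(f_j(y)-f_j(x))$.

DEFINITION 1.2. (1) A point $x$ is a *Kuhn–Tucker point* if $f$ is differentiable at $x$ and the range of $Df(x)$ meets $-\mathbb R^p_+$ only at $0$.

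(2) It is *stationary to infinite order* if there is $\lambda\in\operatorname{int}\mathbb R^p_+$ such that $\langle\lambda,f(y)-f(x)\rangle=o(|y-x|^N)$ as $y\to x$, for every $N$.

REMARK 1.1. Condition (1) is the first order case of [2, Theorem 2.1], and (2) implies it wherever $f$ is differentiable. The nonsmooth second order condition [2, Corollary 3.1] concerns directions $v$ in which all upper Dini derivatives vanish. It says that for no $y$ are the numbers

$$\limsup_{t\downarrow0}\ 2t^{-2}\big(f_i(x+tv+t^2y/2)-f_i(x)\big),\qquad i=1,\dots,p,$$

all nonpositive and not all zero. This also follows from (2), by forming the sum with weights $\lambda_i$.

For $\varepsilon>0$ let $\phi_\varepsilon(b)=\max_i b_i+\varepsilon\sum_i b_i$. This is the augmented Chebyshev function (see [11]), and the next lemma is well known.

LEMMA 1.1. *A local minimizer $x$ of $\phi_\varepsilon(f(\cdot)-b)$, where $b\in\mathbb R^p$, is locally properly efficient.*

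*Proof.* Put $\Delta=f(y)-f(x)$ for $y$ near $x$. Subadditivity gives $\phi_\varepsilon(\Delta)\ge0$. Hence $-\Delta_i\le(\varepsilon^{-1}+p-1)\max_j\Delta_j$ for each $i$. □

We also use the Gagliardo–Nirenberg inequality [12]. For bounded, compactly supported $g\in W^{j,q}$ and $1\le a\le j$,

$$\|\nabla^ag\|_{jq/a}\le C\|g\|_\infty^{1-a/j}\|\nabla^jg\|_q^{a/j}.\tag{1.1}$$

## 2. Properly efficient solutions above the thresholds

Let $\mathcal H^d_\infty$ denote Hausdorff content and $\mathcal M$ the Hardy–Littlewood maximal operator.

LEMMA 2.1. *Assume $(\mathrm H_d)$ and $d<n$. Let $g_\nu$ be uniformly bounded functions, supported in a fixed ball, which tend to $0$ in $W^{k-1,q}(\mathbb R^n)$. For $\tau>0$, let $E_\nu$ consist of the points where $\mathcal Mg_\nu>\tau$ and the non-Lebesgue points of $g_\nu$. Then $\mathcal H^d_\infty(E_\nu)\to0$.*

*Proof.* If $k>n-d$, then $g_\nu\to0$ in $W^{n-d,1}$. Adams' inequality ([13]; see also [9]) gives

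$$\mathcal H^d_\infty(\{\mathcal Mg>\tau\})\le C\tau^{-1}\|\nabla^{n-d}g\|_1,\qquad g\in W^{n-d,1}(\mathbb R^n).$$

By smooth approximation it also shows that the non-Lebesgue points have content zero.

Otherwise $s=(k-1)q>n-d$, and $\|\nabla g_\nu\|_s\to0$ by (1.1). Suppose that $\int_{B(x,\rho)}|\nabla g_\nu|^s\le\delta^s\rho^d$ for all $\rho\le1$. By Poincaré's inequality, the mean oscillation of $g_\nu$ on $B(x,\rho)$ is at most $C\delta\rho^{1-(n-d)/s}$. Summing over dyadic radii, we see that $x$ is a Lebesgue point and $\mathcal Mg_\nu(x)\le C(\delta+\|g_\nu\|_1)$. By Vitali's covering lemma, the remaining points have content at most $C\delta^{-s}\|\nabla g_\nu\|_s^s$. Fix a small $\delta$ and let $\nu\to\infty$. □

THEOREM 2.1. *Let $f\in W^{k,q}_{\rm loc}$ be locally Lipschitz, and suppose that almost every point is a Kuhn–Tucker point of* (VP).

(1) *Under $(\mathrm H_1)$, every ball contains a set of positive measure consisting of locally properly efficient solutions.*

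(2) *Under $(\mathrm H_2)$, the locally properly efficient solutions are dense.*

*Proof.* Since $(\mathrm H_1)$ always holds for $n=2$, we may assume $(\mathrm H_d)$ with $d<n$. Fix a ball, and let $r$ be the essential maximum of $\operatorname{rank}Df$ on it. If $r=0$, then $f$ is constant there, so let $r\ge1$.

Choose in the ball a Kuhn–Tucker point of rank $r$ which is an $L^q$ Lebesgue point of the derivatives of $f$ of orders $1,\dots,k$. After an affine change of variables and subtraction of a constant, this point is $0$, $f(0)=0$, and $A=Df(0)$ has kernel $\{x'=0\}$. Here $x=(x',x'')\in\mathbb R^r\times\mathbb R^{n-r}$. The Kuhn–Tucker condition and compactness give $\varepsilon,c>0$ with

$$\phi_\varepsilon(Ax)\ge c|x'|\quad\text{for all }x.\tag{2.1}$$

Let $Q=[-1,1]^n$, and let $\eta>0$ be small. Replace $f$ by $f(\rho\,\cdot)/\rho$ with $\rho$ small. This preserves the local Lipschitz bound, and we may assume $|f-A|\le\eta$ on $Q$. Call $x\in Q$ *good* if $f$ is differentiable at $x$, $\operatorname{rank}Df(x)\le r$, and

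$$|f(y)-f(x)-A(y-x)|\le\eta|y-x|\quad\text{for all }y\in2Q.\tag{2.2}$$

We claim that the other points of $Q$, called *bad*, have $\mathcal H^d_\infty$ content less than $\eta$ for small $\rho$. Apply Lemma 2.1, as $\rho\to0$, to $g=\chi\cdot(Df-A)$, where the cutoff $\chi$ equals $1$ on $B(0,10\sqrt n)$. Uniformly Lipschitz maps on a ball which vanish at the center, and whose derivatives tend to $0$ in $L^1$, tend to $0$ uniformly. By scaling, $\mathcal Mg(x)\le\tau$ therefore implies (2.2) when $\tau$ is small. For the same reason, $f$ is differentiable at each Lebesgue point of $Df$. Its derivative there is the Lebesgue value, which has rank at most $r$. This proves the claim.

Choose a linear map $\pi$ with $\pi Ax=x'$, and put $u=\pi\circ f$. Let $a\in[-\frac12,\frac12]^r$. By Brouwer's theorem, for every $x''\in[-1,1]^{n-r}$ the equation $u(x',x'')=a$ has a solution $x'\in(-1,1)^r$. If the solution $x=(x',x'')$ is good and $\eta$ is small, then (2.1) and (2.2) give three facts:

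- $\phi_\varepsilon(f(y',x'')-f(x))\ge0$ for all $y'\in[-1,1]^r$;
- $|y'-x'|\le|y''-x''|$ for every $y\in Q$ with $u(y)=a$;
- $Du(x)$ has rank $r$, so that $\ker Du(x)=\ker Df(x)$.

Suppose that $\Gamma\subset[-1,1]^{n-r}$ is polygonally connected and that all points of $Q\cap\{u=a\}$ over $\Gamma$ are good. By the second fact they form a Lipschitz graph over $\Gamma$. By the third fact and the chain rule along lifted segments, $f$ has a constant value $b$ on this graph. The first fact then yields

$$\phi_\varepsilon(f-b)\ge0\quad\text{on }[-1,1]^r\times\Gamma.\tag{2.3}$$

*Case $r\ge d$.* The image of the bad set under $(u_1,\dots,u_d)$ has outer measure $O(\eta)$. So there is a compact set $\mathcal A\subset[-\frac12,\frac12]^r$ of positive measure whose fibers in $Q$ are entirely good. Take $\Gamma=[-1,1]^{n-r}$. By (2.3) and Lemma 1.1, all points of $\operatorname{int}Q\cap u^{-1}(\mathcal A)$ are locally properly efficient. The Lipschitz map $u$ sends each slice $x''=\text{const}$ of this set onto $\mathcal A$. Hence the set has positive measure. This proves (1), and (2) when $r\ge2$.

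*Case $r=1$, $d=2$, $n\ge3$.* For $i=2,\dots,n$, the image of the bad set under $x\mapsto(u(x),x_i)$ has outer area $O(\eta)$. By Fubini's theorem there are $a\in[-\frac12,\frac12]$ and numbers $-1<t_i^-<t_i^0<t_i^+<1$ such that $(a,t_i^-)$, $(a,t_i^0)$ and $(a,t_i^+)$ lie outside the $i$th image.

Let $\Gamma$ be the union of the corresponding sections $x_i=t_i^-,t_i^0,t_i^+$ of $[-1,1]^{n-1}$. It is polygonally connected because $n-1\ge2$. So (2.3) holds on the lateral faces of the box $[-1,1]\times\prod_i[t_i^-,t_i^+]$. On the faces $x_1=\pm1$ we have $f-b=(\pm1-a)Ae_1+O(\eta)$, and hence $\phi_\varepsilon(f-b)>0$. Finally, $f=b$ at an interior point of the box lying over $(t_2^0,\dots,t_n^0)$. Thus $\phi_\varepsilon(f-b)$ attains its minimum over the box in the interior, and Lemma 1.1 applies. □

## 3. Examples at and below the thresholds

THEOREM 3.1. *Let $d\in\{1,2\}$, and suppose that $(\mathrm H_d)$ fails. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. There are Lipschitz maps $f,\lambda:\mathbb R^n\to\mathbb R^p$ of class $W^{k,q}_{\rm loc}$, with $\lambda_i\ge1/(2p)$ and $\sum_i\lambda_i=1$, such that*

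$$|\langle\lambda(x),f(y)-f(x)\rangle|\le\omega(|y-x|)\quad\text{for all }x,y,\tag{3.1}$$

*and the set of locally weakly efficient solutions of* (VP) *is null if $d=1$ and empty if $d=2$.*

Put $m=n+1-d$, so that $m\ge k+1\ge3$. Increasing $q$, we assume throughout this section that

$$(k-1)q=m-1,\qquad q>1.$$

We first flatten a linear function on balls whose levels are very closely spaced, at small cost in $W^{k,q}$.

LEMMA 3.1. *For every $\eta>0$ there are a smooth $H:\mathbb R^m\to\mathbb R$, equal to $z_m$ outside a compact subset of $B(0,1)$, finitely many disjoint closed balls $C_\nu\subset B(0,1)$ of a common radius $r$, and $\sigma\in(0,\eta r]$, such that*

(a) *$\|H-z_m\|_\infty+\|H-z_m\|_{W^{k,q}}\le\eta$, and $\nabla H$ is everywhere within $\eta$ of the segment $[0,e_m]$;*

(b) *$H$ is constant on each $C_\nu$, and $\nabla H\ne0$ elsewhere;*

(c) *every number in $[-\frac14,\frac14]$ is within $\sigma$ of some $H(C_\nu)$, and $\sum_\nu\big((\sigma/r)^qr+r^m\big)\le\eta$.*

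*Proof.* Since $m-1\ge2$, we can fix $K>16$ and $K$ points in the ball $B(0,\frac12)$ of $\mathbb R^{m-1}$ with mutual distances greater than $8/K$. Let $\chi\ge0$ be smooth, radial and radially nonincreasing, equal to $1$ exactly on the closed unit ball, and zero outside $B(0,2)$. For small $\varepsilon>0$ put

$$a_i=(1-\varepsilon)^i,\qquad \rho_i=K^{-i}/a_i,$$

so that $\rho_{i+1}\le2\rho_i/K$.

Start with $H_0=z_m$ and the unit ball. At step $i$ we have $K^i$ disjoint balls $B(c,\rho_i)$ on which $H_i(z)=H_i(c)+a_i(z-c)_m$. The intervals of length $K^{-i}/2$ centered at the values $H_i(c)$ tile $[-\frac14,\frac14]$.

In each ball choose $K$ points $c'$ as follows. The first $m-1$ coordinates of $(c'-c)/\rho_i$ run through the fixed points, and the values $H_i(c')$ run through the midpoints of the $K$ equal subintervals. Then $|(c'-c)_m|\le\rho_i/4$, and the balls $B(c',2\rho_{i+1})$ have disjoint closures inside $B(c,\rho_i)$. Put

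$$H_{i+1}=H_i-\varepsilon a_i\sum_{c'}(z-c')_m\,\chi\big((z-c')/\rho_{i+1}\big).$$

At the first index $I$ with $a_I\le\varepsilon$, use the factor $a_I$ in place of $\varepsilon a_I$, and stop. Let $H=H_{I+1}$, $r=\rho_{I+1}$ and $\sigma=K^{-I-1}=a_{I+1}r$. The $C_\nu$ are the closed balls of radius $r$ about the last centers.

Since $k\ge2$, the $k$th derivatives of the corrections are supported in disjoint shells. Step $i<I$ contributes

$$C\varepsilon^qa_i^qK^{i+1}\rho_{i+1}^{m-(k-1)q}\le2C\varepsilon^qa_i^{q-1}$$

to $\|\nabla^kH\|_q^q$, and the last step contributes $O(a_I^{q-1})$. The total is $O(\varepsilon^{q-1})$. Poincaré's inequality controls the lower derivatives, and $\|H-z_m\|_\infty=O(\varepsilon)$.

Outside the supports of the last corrections, $\nabla H=a_i(e_m+O(\varepsilon))$ for some $i$. On those supports $\nabla H=O(a_I)$ and $\partial_mH\ge a_I(1-\chi)$, which is positive off the $C_\nu$. The sum in (c) is at most $a_{I+1}^{q-1}+(2^mK^{1-m})^{I+1}$. Letting $\varepsilon\to0$ proves the lemma. □

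Next we repeat this near every point. Let $D=(0,1)^m$ and $D_i=[2^{-i-1},1-2^{-i-1}]^m$ for $i\ge1$. Write $r_B$ for the radius of a ball $B$.

LEMMA 3.2. *Given positive numbers $\delta,\eta_1,\eta_2,\dots$, there are a $2$-Lipschitz $h:\mathbb R^m\to\mathbb R$, finite families $\mathcal B_i$ of open balls in $D_i$, all mutually disjoint, and numbers $\sigma_B>0$, such that*

(a) *$h=z_m$ off $D$, and $\|h-z_m\|_\infty+\|h-z_m\|_{W^{k,q}}\le\delta$;*

(b) *$h$ is constant on each ball;*

(c) *$\sigma_B\le\eta_ir_B$ for $B\in\mathcal B_i$, and $\sum_{B\in\mathcal B_i}\big((\sigma_B/r_B)^qr_B+r_B^m\big)\le\eta_i$;*

(d) *every $z\in D$ outside the balls is the limit of a sequence of distinct balls $B$ with $|h(B)-h(z)|\le\sigma_B$.*

*Proof.* We construct smooth functions $h_i$, starting with $h_0=z_m$. The critical set $F_i$ of $h_i$ will be a finite disjoint union of *plateaus*, which are diffeomorphic images of closed balls. The interior of each plateau will contain the closure of one designated ball.

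At stage $i$, choose $0<\rho_i\le1/i$ with $8\rho_i\le\sigma_B$ for all balls designated so far. Let $K_i$ be the compact set of points at distance at least $4\rho_i$ from $F_{i-1}\cup(\mathbb R^m\setminus D_i)$. The inverse function theorem and compactness give $\rho',c_0>0$ with two properties.

- Each $z\in K_i$ lies on an arc of diameter at least $\rho'$ in $B(z,\rho_i)$ on which $h_{i-1}$ is constant.
- For all small $W<\rho_i$ and all $c$ within $\rho_i$ of $K_i$, there is a smooth embedding $\Phi$ of the closed unit ball into $B(c,W)$ with $h_{i-1}(\Phi(y))=h_{i-1}(c)+c_0Wy_m$.

Partition $K_i$ into finitely many sets of diameter at most $\rho_i$, independently of $W$. Subdivide these according to the value of $h_{i-1}$, using intervals of length $c_0W/8$, and pick a point $z_\nu$ in each nonempty piece.

Choose points $c_\nu$ successively on the arcs of the $z_\nu$, at mutual distances greater than $2W$. This is possible for small $W$. Indeed, an earlier point within $2W$ of the arc of $z_\nu$ has level within $4W$ of $h_{i-1}(z_\nu)$. The number of such points is bounded independently of $W$, so their $2W$-neighborhoods cannot cover the arc.

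With the corresponding embeddings $\Phi_\nu$ and the function $H$ of Lemma 3.1, define

$$h_i\circ\Phi_\nu=h_{i-1}(c_\nu)+c_0WH,$$

and put $h_i=h_{i-1}$ elsewhere. The new plateaus are the images of the balls of Lemma 3.1. In each we designate a ball $B$ of radius $c_1r$, where $c_1>0$ depends only on the embeddings, and put $\sigma_B=c_0W\sigma$.

Let $\eta\to0$ in Lemma 3.1 with the embeddings fixed. Then $h_i\to h_{i-1}$ uniformly and in $W^{k,q}$, and $|\nabla h_i|\le|\nabla h_{i-1}|+O(\eta)$. We can thus choose $\eta$ at each stage so that the designated balls satisfy (c) with $\eta_i/2$, all $h_i$ are $2$-Lipschitz, and $h=\lim h_i$ satisfies (a). We can also require $\|h-h_{i-1}\|_\infty\le c_0W/8$ for the constants of each stage $i$. Note that $h=h_i$ on $F_i$.

Now take a dense sequence in the union of the interiors of the plateaus. Around each successive point not yet in a closed ball, add a small ball. Its closure is to lie in the interior of the plateau and to miss all designated and previously added closed balls. Assign each added ball to a different sufficiently large index $i$, and take its radius and $\sigma_B$ so small that (c) persists. Then (b) and (c) hold.

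To prove (d), suppose first that $z$ lies in a plateau. The closed balls in this plateau are disjoint, lie in its interior, and have dense union in it. If only finitely many met some neighborhood of $z$, then $z$ would be interior to one of them. So infinitely many accumulate at $z$, and they have level $h(z)$.

Suppose next that $z$ lies in no plateau. If $z\in K_i$, some $c_\nu$ within $2\rho_i$ of $z$ satisfies $|h(z)-h_{i-1}(c_\nu)|\le c_0W/4$. Lemma 3.1(c) then supplies a suitable ball of stage $i$ within $3\rho_i$ of $z$. This proves (d) if $z\in K_i$ infinitely often.

Otherwise, for all large $i$, the point $z$ is within $4\rho_i$ of an earlier plateau. Its designated ball satisfies $|h(B)-h(z)|\le8\rho_i\le\sigma_B$. Each plateau occurs only finitely often in this way, so the stages tend to infinity and the diameters tend to $0$. □

*Proof of Theorem 3.1.* We construct functions $u,v,s$ on $\Omega=(0,1)^{m+1}$ such that $v-s(x)u$ is flat at each point $x$, while $v$ has no local minimum on any level set of $u$.

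*Step 1: a profile.* Choose a smooth $U:\mathbb R\to\mathbb R$ which vanishes on $(-\infty,0]$ and has $U(l)=(-1)^ll$ for integers $l\ge0$. Let it vary only on the intervals $[l+0.4,l+0.6]$, monotonically and with $|U'|\le C(l+1)$. Put $\Lambda(\theta)=\int_0^\theta|U'|$, so that $\Lambda(l)=l^2$.

Choose a smooth $S:\mathbb R\to[-1,1]$ with bounded derivative, which vanishes on $(-\infty,0.1]$ and equals $(-1)^l$ on $[l+0.2,l+0.8]$. Then $\Lambda'=-SU'$. On any interval of length $0.1$, either $U$ or $S$ is constant. Hence

$$\Lambda(\theta')-\Lambda(\theta)+S(\theta)\big(U(\theta')-U(\theta)\big)=0\quad\text{if }|\theta'-\theta|\le0.1.\tag{3.2}$$

Let $J=\bigcup_{l\ge0}[l+0.3,l+0.7]$. On $[\theta-0.1,\theta+0.1]$, the function $S$ is constant if $\theta\in J$, and $U$ is constant if $\theta\notin J$.

*Step 2: cells.* A *cell* is a nonempty open set $T\subset\Omega$ with an $L_T$-Lipschitz map

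$$\psi_T=(t^T,z^T):\Omega\to[0,1]\times[0,1]^m,\qquad L_T\ge1,$$

such that $T=\{z_m^T>0\}$. On $T$, the map $\psi_T$ is to be a polynomial diffeomorphism onto an open subset of $\Omega$. Its Jacobian is to be bounded away from zero on each set $\{z^T_m\ge c\}$, $c>0$. The root, of generation $0$, is $\Omega$ with the identity map.

Each cell $P$ will receive a function $h_P$ and balls from Lemma 3.2. Each ball $B=B(c,r)$ meeting $z^P(P)$ defines a *child*

$$T=\{z^P\in B\},\qquad\psi_T=\Big(z^P,\ t^P\big(1-|z^P-c|^2/r^2\big)_+\Big),\qquad L_T=4L_P/r.$$

Thus $t^T=z_1^P$, and $z_m^T$ is the last displayed coordinate. This is again a cell, because the Jacobian is multiplied in absolute value by $1-|z^P-c|^2/r^2\ge z_m^T$. Cells of the same generation are disjoint.

Each cell $T$ will also have an integer $N_T\ge1$ and numbers $\ell_T,\beta_T,\gamma_T\in(0,1]$, with $\|h_T-z_m\|_\infty\le1/(20N_T)$. Put

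$$\theta_T=N_T\,h_T\circ z^T,\qquad\rho_T=\frac1{20N_TL_T},\qquad M_T=C_0N_T^2L_T.$$

The function $\theta_T$ vanishes off $T$, and it varies by at most $0.1$ over distances at most $\rho_T$. We choose the absolute constant $C_0\ge1$ so that $M_T$ bounds the norm $\|\cdot\|=\sup|\cdot|+\operatorname{Lip}(\cdot)$ of $U(\theta_T)$, $\Lambda(\theta_T)$ and $S(\theta_T)$. It is also to bound the Lipschitz constant of $\tau\mapsto U(N_T\tau)$ for $\tau\le2$.

The *increment* $w^T=(u^T,v^T,s^T)$ is

$$u^T=\ell_TU(\theta_T),\qquad v^T=\mu_Tu^T-\beta_T\ell_T\Lambda(\theta_T),\qquad s^T=\beta_TS(\theta_T).\tag{3.3}$$

It vanishes off $T$ and is constant on each child of $T$. Here $\mu_T$ is the sum of the constant values on $T$ of the functions $s^P$, over all proper ancestors $P$.

Call a child $T$ of $P$ *active* if the value of $\theta_P$ on $T$ lies in $J$. All other cells, including the root, are *quiet*.

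*Step 3: the parameters.* We write $P$ for the parent of $T$, and $B$ for the ball defining $T$. For the root, put $N_T=1$, $\gamma_P=1/(4p)$ and $\sigma_B=1$. Once the cells of generation $j$ are known, give them numbers $\varepsilon_T>0$ with sum at most $2^{-j}$. For each such $T$, make the following choices in order. They keep $|\mu_T|\le1$, as Step 4 shows.

(i) If $T$ is active, put $\ell_T=4\sigma_B$. If $T$ is quiet, choose $\ell_T\le4\sigma_B$ with $\ell_TM_T\le2^{-j-3}\omega(\rho_T)$. In both cases we require $2\ell_TM_T\le\gamma_P$. For an active cell this follows from (v) for its parent. Put

$$\bar u^T=\ell_TU(N_Tz^T_m),\qquad\bar w^T=(\bar u^T,\mu_T\bar u^T,0).$$

(ii) Choose $\beta_T$ with $2\beta_TM_T\le\gamma_P$ and $\beta_T\le2^{-j-3}\omega(\rho_T)$. Take it so small that (3.3), formed with $z_m$ in place of $h_T$, is within $\varepsilon_T$ of $\bar w^T$ in $W^{k,q}(\Omega)$.

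(iii) Put $\gamma_T=\min\{\gamma_P/2,\ \beta_T\ell_T/16,\ 2^{-j-4}\omega(\rho_T)\}$.

(iv) The points $x$ with $z^T(x)\in D_i$ and $\operatorname{dist}(x,\partial\Omega)\ge1/(j+1)$ form a compact subset of $T$. Choose $\kappa_i\in(0,1)$ so that, for all these $x$,

$$\overline B(\psi_T(x),2\kappa_i)\subset\psi_T\big(T\cap B(x,1/(j+1))\big).$$

Fix an integer $N_i\ge\max\{i,4/\kappa_i^2\}$. Every child $T'$ coming from $\mathcal B_i$ will have $N_{T'}=N_i$.

(v) Such a child, coming from a ball $B'$ of radius $r$, has volume at most $C_{T,i}r^m$ and satisfies $|\nabla^k\bar u^{T'}|\le C_{T,i}\ell_{T'}r^{-k}$. These constants depend only on $\psi_T$, $D_i$ and $N_i$. Since $\ell_{T'}\le4\sigma_{B'}$ and $(k-1)q=m-1$,

$$\|\nabla^k\bar u^{T'}\|_q^q\le C'_{T,i}(\sigma_{B'}/r)^qr,\qquad2\ell_{T'}M_{T'}\le32C_0N_i^2L_T\,\sigma_{B'}/r.$$

Choose $\eta_i\le1$ so small that Lemma 3.2(c) ensures $2\ell_{T'}M_{T'}\le\gamma_T$ and

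$$\sum_{T'}\|\nabla^k\bar u^{T'}\|_q^q\le\varepsilon_T^q,\qquad\sum_{T'}\operatorname{vol}T'\le\varepsilon_T,\tag{3.4}$$

where the sums run over all children of $T$.

(vi) Apply Lemma 3.2 with these $\eta_i$. Take $\delta\le1/(20N_T)$ so small that $\|w^T-\bar w^T\|_{W^{k,q}}\le2\varepsilon_T$.

The last choice is possible for the following reason. As $\delta\to0$, (1.1) gives $\nabla^a(h_T-z_m)\to0$ in $L^{kq/a}$ for $1\le a\le k$. By the chain rule and Hölder's inequality, $G(h_T)\to G(z_m)$ in $W^{k,q}(D)$ for every smooth $G$. The functions in question vanish where $z_m^T\le1/(20N_T)$. On the remaining set, $\psi_T$ has bounded derivatives and Jacobian bounded away from zero, so the convergence survives composition with $z^T$.

*Step 4: regularity.* Each component of an increment of generation $j$ has norm $\|\cdot\|$ at most $\gamma_P\le2^{-j}/(4p)$. Let $(u_j,v_j,s_j)$ be the sum of the increments of generations at most $j$, taken to be zero for $j=-1$. Since cells of one generation are disjoint, these sums converge uniformly to a Lipschitz map $(u,v,s)$. All their components are bounded by $1/(2p)$.

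By (vi), the series $\sum_T\nabla^k(w^T-\bar w^T)$ converges absolutely in $L^q$. By (3.4) and disjointness, the sum of $\nabla^k\bar w^{T'}$ over the children of $T$ converges in $L^q$, with norm $O(\varepsilon_T)$. Hence $u,v,s\in W^{k,q}(\Omega)$. Also by (3.4), the points lying in cells of every generation form a null set.

*Step 5: flatness.* Fix $x,y\in\Omega$, and write $\Delta g=g(y)-g(x)$. We show that

$$|\Delta v-s(x)\Delta u|\le\omega(|x-y|).\tag{3.5}$$

Put $E_j=\Delta v_j-s_j(x)\Delta u_j$. Then $E_j-E_{j-1}$ is the sum, over the at most two cells $T$ of generation $j$ containing $x$ or $y$, of

$$e_T=\big(\mu_T-s_{j-1}(x)\big)\Delta u^T-\beta_T\Big[\ell_T\,\Delta\Lambda(\theta_T)+S(\theta_T(x))\,\Delta u_j\Big].$$

Suppose that $|x-y|\le\rho_T$. If both points lie in $T$, then $s_{j-1}(x)=\mu_T$ and $\Delta u_j=\Delta u^T$, so $e_T=0$ by (3.2). If only one lies in $T$, then $\theta_T\le0.1$ at both, and again $e_T=0$.

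Suppose that $|x-y|>\rho_T$. The bracket has modulus at most $1$, so by (ii) the second term is at most $2^{-j-3}\omega(|x-y|)$ in modulus. The first term vanishes unless $x\notin T$ and $y\in T$, and its modulus is then at most $|u^T(y)|$. There are three cases.

- If $T$ is quiet, (i) gives the bound $2^{-j-3}\omega(|x-y|)$.
- If $T$ is active and $|x-y|>\rho_P$, the same bound follows from $|u^T|\le\gamma_P$ and (iii).
- If $T$ is active and $|x-y|\le\rho_P$, then $\theta_P(x)$ is within $0.1$ of $\theta_P(y)\in J$. So $x\in P$ and $s_{j-1}(x)=\mu_T$, and the term vanishes.

Thus $|E_j-E_{j-1}|\le2^{-j-1}\omega(|x-y|)$. Summation gives (3.5).

*Step 6: better points.* Call $y$ *better* than $x$ if $u(y)=u(x)$ and $v(y)<v(x)$. For a cell $T$ of generation $j$, let $u^\circ,v^\circ$ be the values of $u_{j-1},v_{j-1}$ on $T$. Define on $\Omega$

$$\xi=\frac{u-u^\circ}{\ell_T},\qquad\zeta=\frac{v-v^\circ-\mu_T(u-u^\circ)}{\beta_T\ell_T}.$$

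The descendants of $T$ change $u$ and $v$ by at most $2\gamma_T$ each. By (iii),

$$|\xi-U(\theta_T)|\le\tfrac14,\qquad|\zeta+\Lambda(\theta_T)|\le\tfrac14\qquad\text{on }T.\tag{3.6}$$

*Claim.* Let $l\ge0$ be an integer, and let $x\in\Omega$ satisfy $|\xi(x)|\le l+\frac14$ and $\zeta(x)\ge-l^2-\frac14$. Then every path in $T$ on which $\theta_T$ takes the values $l+1$ and $l+2$ contains a point better than $x$.

To see this, pass to a subpath which joins these two values and has $\theta_T\in[l+1,l+2]$. At its ends, $\xi$ has opposite signs and modulus at least $l+\frac34$. So $\xi(y)=\xi(x)$ at some point $y$ of the subpath. There $\zeta(y)\le-(l+1)^2+\frac14<\zeta(x)$, which proves the claim.

Suppose first that $x$ lies in cells of every generation. Take such a cell $P$ of large generation $j$, and its child $T\ni x$, defined by $B(c,r)\in\mathcal B_i$. Write $\psi_P(x)=(t,z)$ and $\kappa=\kappa_i$. By (iv), the segment from $(t,z)$ to $(t+\kappa,z+\kappa(c-z))$ lifts to a path in $T\cap B(x,1/(j+1))$. With $b=|z-c|/r<1$, the coordinate $z_m^T$ increases along this path by

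$$(t+\kappa)\big(1-(1-\kappa)^2b^2\big)-t(1-b^2)\ge\kappa^2.$$

So $\theta_T$ increases by at least $N_T\kappa^2-0.1>3$. By (3.6), the claim applies with $l=\lceil\theta_T(x)\rceil$. Hence there are better points arbitrarily near $x$.

Suppose next that $x$ lies in a cell $P$ but in none of its children. Let $Z$ be any hyperplane through $x$ transversal to the line $\ker Dz^P(x)$. Then $z^P|_Z$ is a local diffeomorphism at $x$. Take balls $B\to z^P(x)$ as in Lemma 3.2(d). Far along this sequence they define children $T$, with $\sigma_B\to0$ and $N_T\to\infty$.

Eventually the value of $\theta_P$ on $T$ is within $0.1$ of $\theta_P(x)$. Then (3.2) gives $\zeta(x)=0$. If $T$ is quiet, then also $\xi(x)=0$. If $T$ is active, then $|\xi(x)|\le\ell_PM_P\sigma_B/\ell_T\le\frac14$.

Lift a radius of $B$ to $Z$. Along the lifted path, $\theta_T$ tends to $0$ at the outer end. At the center it is at least $N_Tt^P(x)/2-1$, which eventually exceeds $2$. The claim applies with $l=0$. Hence there are better points arbitrarily near $x$, and they can be found in $Z$.

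*Step 7: the problem.* Put

$$f_1=v+u,\quad f_2=v-u,\quad\lambda_1=\frac1p-\frac s2,\quad\lambda_2=\frac1p+\frac s2,$$

and $f_i=v$, $\lambda_i=1/p$ for $i\ge3$. Then $\langle\lambda(x),f\rangle=v-s(x)u$, so (3.5) gives (3.1) on $\Omega$. At a better point every $f_i$ is strictly smaller.

If $d=2$, then $\Omega$ has dimension $n$. Composing with a smooth $1$-Lipschitz diffeomorphism of $\mathbb R^n$ onto $\Omega$ completes the proof.

If $d=1$, then $\Omega$ has dimension $n+1$. By Step 4, almost every $x$ is of the second kind in Step 6. By Fubini's theorem, there is a unit vector $e$ such that $x+e^\perp$ is transversal to $\ker Dz^P(x)$ for almost every such $x$. On almost every section of $\Omega$ orthogonal to $e$, the maps $f,\lambda$ are therefore of class $W^{k,q}$, and almost no point is locally weakly efficient within the section. Choose an open cube in one such section, and compose with a smooth $1$-Lipschitz diffeomorphism of $\mathbb R^n$ onto it. □

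Taking $k=2$ in Theorems 2.1 and 3.1, with $\omega(t)=e^{-1/t^2}$, and using Remark 1.1, we obtain the following corollary.

COROLLARY 3.1. *The following statements are equivalent.*

(1) *$n\ge4$ and $q\le n-2$.*

(2) *For some locally Lipschitz $f\in W^{2,q}_{\rm loc}(\mathbb R^n;\mathbb R^p)$, every point satisfies the conclusion of* [2, Corollary 3.1], *but* (VP) *has no locally properly efficient solution.*

(3) *For some such $f$, every point is stationary to infinite order, but* (VP) *has no locally weakly efficient solution.*

The examples also limit possible improvements of the conditions in [2] and [4].

COROLLARY 3.2. *Suppose that $(\mathrm H_2)$ fails. There is a problem* (VP) *with Lipschitz $f\in W^{k,q}_{\rm loc}$ and no locally weakly efficient solution, which has the following property. Consider any necessary condition for proper efficiency of a point $x$ in locally Lipschitz problems which is unaffected by adding a $C^\infty$ function with zero Taylor series at $x$. Then this condition holds at every point.*

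*Proof.* Take $\omega(t)=e^{-1/t^2}$ in Theorem 3.1. For fixed $x$, put $\tilde f_i=f_i+\omega(|\cdot-x|)$. By (3.1), $x$ is a global minimizer of $\langle\lambda(x),\tilde f\rangle$. The weights are positive, so $x$ is properly efficient for $\tilde f$ by [1, Theorem 1]. The condition therefore holds for $\tilde f$ at $x$, and hence for $f$. □
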